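# Kronecker neural networks with lacunary cosine activations: Fitting $m$ samples to fixed accuracy by gradient flow on $O(\sqrt m)$ parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer Kronecker neural network (KNN) has $N$ neurons that share an adaptive activation function with $K$ terms. The convergence theorem of Jagtap, Shin, Kawaguchi and Karniadakis requires $K\ge m$ for $m$ samples. We show that, for reaching a prescribed loss, this requirement can be moved to the product $NK$.

Let the inputs be distinct, let $N\ge4$ be even, and suppose that $N+K\le m/2$ and $NK\ge 3m\log(4/(\varepsilon\delta))$. We construct cosine activation terms and a random initialization, both independent of the labels. For every unit label vector, gradient flow on the $N$ biases and the $K$ activation coefficients then reaches loss $\varepsilon$ with probability at least $1-\delta$. For equispaced inputs and a modified initialization, $NK=m$ suffices for every $\varepsilon$ and $\delta$.

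For sinusoidal terms this order is optimal: even with all parameters free, every data set can be fitted to arbitrary accuracy if and only if $m\le 2NK$. The scales in our construction depend on the inputs and the accuracy, and they are not explicit. We also prove that its training time must be exponential in $m/(N+K)$, up to a factor $m$.

## 1. Introduction

Guarantees that gradient methods fit arbitrary labels with a neural network usually rest on over-parameterization. The early results needed a number of parameters polynomial in the number $m$ of samples [2, 3]. For random inputs this was later reduced to $m$ times logarithmic factors [4, 5]. The usual argument shows that the Jacobian of the outputs has rank $m$, so it cannot be used with fewer than $m$ parameters.

Jagtap, Shin, Kawaguchi and Karniadakis [1] introduced KNNs, in which $N$ neurons share a trainable combination of $K$ activation functions. A two-layer KNN is a network of width $NK$ with only $O(N+K)$ parameters in fixed input dimension. Their main example, the Rowdy activation, uses sinusoidal terms. Their convergence theorem assumes $K\ge m$, and so it gains nothing from the width $NK$.

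Here we ask whether gradient flow can use this width. Our main findings are the following.

- With suitably scaled cosine terms and paired, frozen inner weights, gradient flow on $N+K$ parameters fits any unit label vector to fixed accuracy with high probability once $NK$ is a large enough multiple of $m$. Thus $O(\sqrt m)$ trained parameters suffice for arbitrary distinct inputs (Theorem 3.3).
- For equispaced inputs, $NK=m$ suffices at every accuracy if the initialization is modified (Theorem 3.4). For sinusoidal terms with frozen inner weights and frequencies, this requires $NK+N+K\ge m$ (Theorem 4.2).
- For sinusoidal terms with all parameters free, the largest number of arbitrary samples that can be fitted to arbitrary accuracy is exactly $2NK$ (Theorem 4.1). Hence the order $\sqrt m$ cannot be improved.

Deep networks with $o(m)$ parameters, and even $\tilde O(\sqrt m)$, are known to memorize separated data [6, 7], but there the weights are set by hand. The closest dynamical result is due to Yarotsky [8]. Given a distribution of targets, he constructs a smooth two-parameter model that learns most of them exactly by gradient flow. His model comes from an infinite hierarchical construction and is neither a neural network nor an elementary function. To our knowledge, Theorem 3.3 is the first guarantee that gradient flow fits arbitrary labels on a two-layer network with $o(m)$ parameters.

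We use several known ideas. Storing many digits in one weight goes back at least to [12], and learning from coarse to fine scales appears in [8]. Fitting successive residuals with groups of Fourier-type features appears in [10, 11], where each group has its own parameters. Our groups share all their biases, and the main work is to show that a new group does not destroy the earlier ones.

Yarotsky [9] applied Kronecker's approximation theorem and Hankel determinants to sine networks. He showed that $W$ sinusoids with free amplitudes approximate all polynomials of degree below $2W$, and that they satisfy a constraint on $4W+1$ equispaced points. Theorem 4.1 builds on these ideas, but it has to work with tied amplitudes and frequencies.

Section 2 fixes the setting. Section 3 states the convergence results, Section 4 gives the lower bounds, and Section 5 is a summary. The proofs are in the appendices.

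## 2. Mathematical Setup and Kronecker Neural Networks

Let $x_1,\dots,x_m\in\mathbb R^d$ be distinct inputs and let $y\in\mathbb R^m$ be the label vector. As in [1], a two-layer KNN is
$$
u_\Theta(x)=\sum_{i=1}^N c_i\sum_{k=1}^K\alpha_k\,\phi_k\big(\omega_k(w_i^Tx+b_i)\big),
$$
where the functions $\phi_k$ are fixed. It has $(d+2)N+2K$ parameters. We write
$$
\mathbf u=(u_\Theta(x_j))_{j\le m},\qquad L=\tfrac12\|\mathbf u-y\|^2 .
$$
We normalize $\|y\|=1$, so that the zero network has loss $1/2$.

We call the KNN *sinusoidal* if $\phi_k(z)=\eta_k\cos(\nu_kz+\varphi_k)$ with $\eta_k,\nu_k\ne0$. This includes the Rowdy networks of [1] whose base activation is a sine or a cosine.

Gradient flow is the equation $\dot\Theta=-\nabla L$ in the trained parameters, and $L(t)$ is the loss along it. The loss is non-increasing, and the Cauchy–Schwarz inequality gives
$$
\|\Theta(t)-\Theta(0)\|\le\sqrt{tL(0)}. \tag{1}
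$$
In particular, the flow exists for all $t\ge0$.

## 3. Gradient Flow Analysis of the Kronecker Networks

The convergence theorem of [1] freezes $c$ and $\omega$. We freeze the inner weights $w$ as well.

**Assumption 3.1.** Let $N=2n\ge4$, $N+K\le m/2$, $\sigma\in(0,1]$ and $\omega_k=1$ for all $k$. The neurons form pairs:
$$
w_{2p-1}=w_{2p}=v_p,\qquad c_{2p-1}=s_p,\qquad c_{2p}=(1+\sigma)s_p,\qquad 1\le p\le n .
$$
The $v_p$ and the initial values of $b_i$ and $\alpha_k$ are standard Gaussian, the $s_p$ are uniform on $[1,2]$, and all are independent. Only $b$ and $\alpha$ are trained.

**Assumption 3.2.** The activation terms are $\phi_k(z)=\eta_k\cos(R^kz)$, where $R\ge2$ is an integer, $\eta_1\ge\dots\ge\eta_K>0$, and $\eta_kR^k\le1$.

Thus all $\phi_k$ and $\phi_k'$ are bounded by $1$.

**Theorem 3.3.** Let the inputs be distinct, let $\varepsilon,\delta\in(0,1)$, and let $N,K$ be as in Assumption 3.1 with
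$$
NK\ge 3m\log\frac{4}{\varepsilon\delta}. \tag{2}
$$
There are $\sigma,R,\eta_1,\dots,\eta_K$ and $T<\infty$, depending only on the inputs and on $N,K,\varepsilon,\delta$, such that under Assumptions 3.1 and 3.2, for every unit vector $y$,
$$
\Pr\big(L(t)<\varepsilon\ \text{ for all }t\ge T\big)>1-\delta .
$$

*Proof.* See Appendix A. ∎

For fixed $\varepsilon,\delta$ and large $m$, we can take both $N$ and $K$ of order $\sqrt m$. The training is a single run of ordinary gradient flow, with no schedule and no noise.

The mechanism is as follows. The $k$-th term reads the biases at scale $R^{-k}$. Since the $\eta_k$ decrease quickly, the terms become active one after another. When the $k$-th term becomes active, the biases move by $O(R^{-k})$. This solves a least-squares problem with $N$ new unknowns and hardly changes the earlier features. Each bias is therefore used $K$ times.

The quantifiers cannot be exchanged. Since $N+K<m$, the Borsuk–Ulam argument in [8] shows that for each fixed initial point and each time, some unit $y$ has loss at least $1/2$.

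For equispaced inputs the logarithm in (2) can be removed.

**Theorem 3.4.** Let $d=1$, $x_j=j$ and $m=NK$, where $N,K\ge4$ and $N$ is even. For all $\varepsilon,\delta\in(0,1)$, the conclusion of Theorem 3.3 holds if the Gaussian vector $(v_p)$ is conditioned on a suitable event of positive probability. This event does not depend on the labels.

*Proof.* See Appendix B. ∎

## 4. Examples and Lower Bounds

The first result concerns what a sinusoidal KNN can represent, so its lower bound applies to every training method.

**Theorem 4.1.** Consider a sinusoidal KNN with all parameters free.

(a) If $m\le2NK$, then $\inf_\Theta L=0$ for all distinct inputs and all labels.

(b) If $m>2NK$, $d=1$ and $x_j=j$, then there is a unit vector $y$ with
$$
\inf_\Theta L\ge\max\Big\{\tfrac12\,16^{-NK},\ \tfrac14-\tfrac{2NK}{m}\Big\}.
$$

*Proof.* See Appendix C. ∎

In particular, loss below $1/8$ on all data sets requires $NK>m/16$, and hence $N+K>\sqrt m/2$. Thus (2) has the optimal order in $m$. The proof of (b) applies to any sum of $NK$ sinusoids, so weight sharing does not lower this threshold at all.

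The second result concerns the training regime of Section 3. Sets of unit label vectors are measured by the uniform probability on the sphere.

**Theorem 4.2.** Consider a sinusoidal KNN.

(a) Suppose $m>NK+N+K$. For every $\delta>0$ there is $\varepsilon=\varepsilon(m,N,K,\delta)>0$ such that, for any inputs and any fixed $w,\omega$, the set of $y$ with $\inf_{b,c,\alpha}L<\varepsilon$ has measure less than $\delta$.

(b) Suppose $N+K\le m$, $|\phi_k|,|\phi_k'|\le1$, $\omega_k=1$ and $|c_i|\le4$. Train $b$ and $\alpha$ from a fixed initial point with $\|\alpha(0)\|\le m$. Then the set of $y$ with $L(t)\le1/8$ has measure at most
$$
\big(m(1+t)\big)^{C(N+K)}(5/8)^{m-1},
$$
where $C$ is an absolute constant.

*Proof.* See Appendix D. ∎

By (a) and Fubini's theorem, the size $m=NK$ in Theorem 3.4 is optimal up to the term $N+K$. By (b), whenever $\varepsilon\le1/8$ and $\delta\le1/4$, the time in Theorems 3.3 and 3.4 satisfies $1+T\ge m^{-1}e^{cm/(N+K)}$ for an absolute constant $c>0$.

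## 5. Summary

For sinusoidal two-layer KNNs, the width $NK$ governs how many arbitrary samples can be fitted. The exact threshold for representation to arbitrary accuracy is $m=2NK$. With lacunary cosine terms, gradient flow reaches the same order at any fixed accuracy. In this sense the requirement $K\ge m$ of [1] can be improved quadratically and no further.

Our conclusion differs from that of [1]: it gives a prescribed loss, not exponential convergence to zero. The constants $R$, $\eta_k$ and $T$ come from compactness arguments, and the long training time is unavoidable, so the construction is not a practical method. We do not know whether the logarithm in (2) is needed for general inputs, or whether the inner weights can be trained at the same rate as the biases.

## Appendix A. Proof of Theorem 3.3

We use three published facts.

- A gradient trajectory of a real-analytic function that stays in a compact set has finite length, and hence converges [14].
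- For a $C^1$ map with everywhere invertible derivative, the initial points converging to fixed points that have an eigenvalue of modulus greater than one form a null set [15, Theorem 2]. Apply this to the time-one map of a gradient flow. For almost every initial point, the limit, if it exists, is *second-order critical*: it has zero gradient and positive semidefinite Hessian.
- The image of a continuous semialgebraic map splits into finitely many semialgebraic pieces. Over each piece the fibres have constant dimension, and the dimensions of piece and fibre add up to that of the preimage [16, Section 9.3].

A *continuum* is a nonempty compact connected set. A bounded sequence of continua has a subsequence that converges to a continuum in the Hausdorff metric. Distances between phase vectors $\theta\in\mathbb R^N$ are measured in the maximum norm.

**Configurations.** Put
$$
f_{pk}=(e^{\mathrm iR^kv_p^Tx_j})_{j\le m},\quad F_k=[f_{1k},\dots,f_{nk}],\quad M_k=[F_k,\bar F_k],\quad S_kz=\operatorname{Re}(F_kz),
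$$
$$
\zeta_p(\theta)=s_p\big(e^{\mathrm i\theta_{2p-1}}+(1+\sigma)e^{\mathrm i\theta_{2p}}\big),\qquad a_k=\eta_k\alpha_k .
$$
We regard $\mathbb C^n$ as a real Euclidean space. The loss of the first $k$ terms is
$$
L_k(b,a)=\tfrac12\Big\|y-\sum_{l\le k}a_lS_l\zeta(R^lb)\Big\|^2,\qquad L_K=L .
$$
The *$k$-term flow* is its gradient flow in $(b,\alpha_1,\dots,\alpha_k)$.

Each $f_{pk}$ lies in the closure $G$ of the group $\{(e^{\mathrm i\xi^Tx_j})_j:\xi\in\mathbb R^d\}$, which is a connected torus. A *configuration* is any point $\tau=(y,s,F)$ of the compact space $\mathbb S^{m-1}\times[1,2]^n\times G^{nK}$. The definitions of $M_k,S_k,\zeta$ and $L_k$ make sense for every configuration.

**The ideal process.** Let $U_0=\{0\}$. Given $U_{k-1}$, let $P_{k-1}$ be the orthogonal projector onto $U_{k-1}^\perp$, and define
$$
Q_k(z)=\tfrac12\|P_{k-1}(y-S_kz)\|^2,\qquad z^k=\arg\min Q_k,\qquad U_k=U_{k-1}+\mathbb RS_kz^k .
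$$
The residual of this least-squares problem is $r_k=P_ky$, with $r_0=y$. Put
$$
\mathcal E_k=\tfrac12\|r_k\|^2,\qquad \Lambda_k(\theta,a)=Q_k(a\zeta(\theta)).
$$
A configuration is *regular* if the following hold for $k=1,\dots,K$.

- **(R1)** All principal minors of $M_k^TP_lM_k$ are nonzero for $0\le l<k$. The transpose is taken without conjugation. In particular $P_{k-1}S_k$ is injective, the Hessian $H_k$ of $Q_k$ is positive definite, and $z^k$ is unique.
- **(R2)** $\min_p|z_p^k|>3n\kappa_k^2\sigma\|z^k\|$, where $\kappa_k$ is the condition number of $H_k$.
- **(R3)** Zero is not a critical value of $\theta\mapsto r_{k-1}^TS_k\zeta(\theta)$.
- **(R4)** The numbers $|z_p^k|/s_p$ are not all equal. Modulo $2\pi$, the function $\Lambda_k$ has finitely many critical points with $a\ne0$ and $a\zeta(\theta)\ne z^k$.

**Proof of Theorem 3.3.** Let $\mu$ be the product of the uniform law on $[1,2]^n$ and the Haar probability on $G^{nK}$.

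*Step 1: the law of $(s,F)$ tends weakly to $\mu$ as $R\to\infty$.* Consider the character of $G^K$ with integer exponents $h_{kj}$, and put $q_k=\sum_jh_{kj}x_j$. Its expectation at $(f_{p1},\dots,f_{pK})$ is $\exp(-\frac12\|\sum_kR^kq_k\|^2)$. This tends to zero unless every $q_k=0$, in which case the character is trivial. The different $p$ are independent, which proves the claim.

*Step 2: choice of $\sigma$.* The set where (R1) and (R2) hold is open and increases as $\sigma\downarrow0$. By Lemma A.3, every $y$-section of the union has measure one. Lemma A.1 gives a $\sigma$ for which every section has measure greater than $1-\delta/4$. By Lemma A.3, (2) and Markov's inequality, $\mu(\|r_K\|^2>\varepsilon)\le\delta/4$. Hence, for every $y$, the regular configurations with $\mathcal E_K\le\varepsilon/2$ have measure greater than $1-\delta/2$.

*Step 3: a finite cover.* Around each of these configurations take the open ball given by Lemma A.8 with accuracy $\varepsilon/2$. Let $\mathcal O$ be the union of the balls. Apply Lemma A.1 to the sets $\{\operatorname{dist}(\cdot,\mathcal O^c)>1/\nu\}$. We obtain a continuous function $0\le\psi\le1$ with compact support in $\mathcal O$ such that
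$$
\min_y\int\psi(y,\cdot)\,d\mu>1-\delta/2 .
$$
Finitely many of the balls cover the support of $\psi$.

*Step 4: choice of the scales.* The functions $\psi(y,\cdot)$ form a compact family, so the convergence in Step 1 is uniform over them. Fix $R$ large enough for Lemma A.8 on the finitely many balls, and large enough that $\mathbb E\psi(y,s,F)>1-\delta/2$ for all $y$. Choose $\eta_1,\dots,\eta_K$ successively, small enough for Assumption 3.2 and for Lemma A.8 on all these balls with failure probability $\delta/2$. Let $T$ be the largest of the resulting times.

The initial values of $(b,\alpha)$ are independent of $(s,F)$. Therefore $L(T)<\varepsilon$ with probability greater than $(1-\delta/2)^2>1-\delta$. The loss is non-increasing, so the bound persists for $t\ge T$. ∎

**Lemma A.1.** Let $Y$ be a compact metric space and let $\mu$ be a Borel probability on a metric space $\Xi$. Let $\mathcal O_1\subset\mathcal O_2\subset\cdots$ be open in $Y\times\Xi$. If every $y$-section of their union has measure greater than $\beta$, then the same holds for some $\mathcal O_\nu$.

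*Proof.* By Fatou's lemma, the measure of the section of $\mathcal O_\nu$ is lower semicontinuous in $y$. The sets where it exceeds $\beta$ form an increasing open cover of $Y$. ∎

Call the pair $p$ *straight* if $e^{\mathrm i\theta_{2p-1}}=e^{\mathrm i\theta_{2p}}$, and *folded* if $e^{\mathrm i\theta_{2p-1}}=-e^{\mathrm i\theta_{2p}}$. We always have
$$
\sigma s_p\le|\zeta_p|\le(2+\sigma)s_p .
$$
Folded pairs attain the lower bound and straight pairs attain the upper bound. Each value of $\zeta_p$ has at most two preimages modulo $2\pi$.

Let $Q$ be a smooth function on $\mathbb C^n$ with gradient $g$. Let $a\ne0$, let $\theta$ be critical for $Q(a\zeta(\theta))$, and put $z=a\zeta(\theta)$. If $g_p\ne0$, then both unit vectors $e^{\mathrm i\theta_i}$ of pair $p$ lie in $\mathbb Rg_p$. Hence
$$
g_p=\lambda_pz_p\ \text{ with }\lambda_p\in\mathbb R,\quad\text{and pair $p$ is straight or folded if }\lambda_p\ne0. \tag{3}
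$$

**Lemma A.2.** Let $P$ be a real orthogonal projector such that all principal minors of $M_k^TPM_k$ are nonzero. Let $y'\in\mathbb R^m$, and let $g$ be the gradient of $Q(z)=\frac12\|P(y'-S_kz)\|^2$. For every $I\subset\{1,\dots,n\}$ and all radii $\varrho_p>0$, only finitely many $z$ satisfy
$$
g_p=0\quad(p\notin I),\qquad g_p\in\mathbb Rz_p,\ \ |z_p|=\varrho_p\quad(p\in I).
$$
Consequently, for $a\ne0$, the function $\theta\mapsto Q(a\zeta(\theta))$ has finitely many critical points modulo $2\pi$.

*Proof.* In the variable $Z=(z,\bar z)/2$, the function $Q$ is a quadratic polynomial with Hessian $B=M_k^TPM_k$. For $p\notin I$ the equations read $\partial_pQ=\partial_{n+p}Q=0$. For $p\in I$ they read
$$
Z_pZ_{n+p}=\varrho_p^2/4,\qquad Z_p\partial_pQ=Z_{n+p}\partial_{n+p}Q .
$$
Let $Z$ range over all of $\mathbb C^N$. An infinite complex algebraic set is unbounded. So if there are infinitely many solutions, some sequence of them has $\|Z\|\to\infty$ and $Z/\|Z\|\to e\ne0$.

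In the limit, $(Be)_p=(Be)_{n+p}=0$ for $p\notin I$. For $p\in I$ we get $e_pe_{n+p}=0$ and $e_p(Be)_p=e_{n+p}(Be)_{n+p}$, so both sides of the last equation vanish. Thus $Be$ vanishes on the support of $e$. The corresponding principal minor is zero, a contradiction. The last assertion follows from (3). ∎

**Lemma A.3.** Fix $y$ and $\sigma$. For $\mu$-almost every $(s,F)$, conditions (R1), (R3) and (R4) hold and all $z_p^k$ are nonzero. Moreover, $\mathbb E_\mu\|r_K\|^2\le e^{-NK/(3m)}$.

*Proof.* For Haar-distributed $f\in G$ we have $\mathbb Eff^*=I_m$, because the inputs are distinct. We also use that a nonzero real-analytic function on $G^n$ vanishes only on a null set.

*Principal minors.* Let $P$ project onto $U^\perp$, where $U$ is a fixed subspace of dimension at most $K$. We claim that all principal minors of $M_k^TPM_k$ are almost surely nonzero.

Choose $e\in\mathbb R^d$ and order the inputs so that $e^Tx_j$ is strictly increasing. Put $h(t)=(\exp(t\,e^Tx_j))_j$. Let $U'$ be a subspace with $\dim U'<\lfloor m/2\rfloor$. There are nonzero vectors $q,q'\perp U'$ supported on the first $\lfloor m/2\rfloor$ coordinates and on the remaining ones, respectively. Consider
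$$
\big(q^Th(t)\big)\big(q'^Th(-t)\big)-\big(q^Th(-t)\big)\big(q'^Th(t)\big).
$$
The first product is a nonzero exponential sum with only negative exponents, and the second has only positive exponents. So for some real $t$, the vectors $h(t)$ and $h(-t)$ are independent modulo $U'$.

Since $N+K\le m/2$, we can repeat this $n$ times and obtain vectors $h(\pm t_p)$ that are independent modulo $U$. Now give $M_k$ the columns $(\exp(\pm\mathrm i\xi_p^Tx_j))_j$. Each principal minor is an entire function of $(\xi_p)$. At $\xi_p=-\mathrm it_pe$ it is a positive Gram determinant. Hence it does not vanish for all real $(\xi_p)$, and the claim follows.

*Condition (R1) and the entries of $z^k$.* We argue by induction, conditioning on $F_1,\dots,F_{k-1}$ and assuming $r_{k-1}\ne0$. The claim for $U_0,\dots,U_{k-1}$ gives (R1). The claim for $U_{k-1}+\mathbb Ry$ shows that this space meets $S_k\mathbb C^n$ only in $0$. Hence $r_k\ne0$.

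By Cramer's rule, $z_p^k$ is a ratio of analytic functions of $F_k$. It is therefore almost surely zero or almost surely nonzero, and by symmetry the same alternative holds for all $p$. The first alternative would give $f_{pk}^Tr_{k-1}=0$ almost surely. This contradicts $\mathbb E|f_{pk}^Tr_{k-1}|^2=\|r_{k-1}\|^2$.

Now fix such an $F$. The ideal process does not depend on $s$, and we show that (R3) and (R4) hold for almost every $s$.

*Condition (R3).* The critical values are $\sum_p\epsilon_ps_p|f_{pk}^Tr_{k-1}|$ with $\epsilon_p\in\{\pm\sigma,\pm(2+\sigma)\}$. Since $z^k\ne0$, these are finitely many nonzero linear forms in $s$.

*Condition (R4).* The first part holds almost surely because $n\ge2$. For the second, let $g=H_k(z-z^k)$. For $I\ne\emptyset$, let $\mathcal V$ be the set of pairs $(z,\lambda)$ such that all $z_p\ne0$, the vector $\lambda\in\mathbb R^n$ is supported in $I$, and $g_p=\lambda_pz_p$ for all $p$. By Lemma A.2, the map $(z,\lambda)\mapsto(|z_p|)_{p\in I}$ has finite fibres. Hence $\dim\mathcal V\le|I|$.

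Let $\mathcal V'\subset\mathcal V$ be defined by $\langle g,z\rangle=0$. We show that $\dim\mathcal V'<|I|$ by splitting it in two.

- Where $H_k-\operatorname{diag}\lambda$ is invertible, $z$ is a rational function of $\lambda$. Near $\lambda=0$ we have $\langle g,z\rangle=\sum_p\lambda_p|z_p^k|^2+O(\|\lambda\|^2)$, so this rational function is not zero. Its zero set has dimension less than $|I|$.
- Where $H_k-\operatorname{diag}\lambda$ is singular, each nonempty fibre of $\mathcal V$ over $\lambda$ is open in an affine space of positive dimension. The function $\langle g,z\rangle$ is a strictly convex quadratic in $z$. Requiring it to vanish lowers the dimension of every such fibre.

It follows that, for almost every ray in $(0,\infty)^I$, only finitely many points of $\mathcal V'$ have $(|z_p|)_{p\in I}$ on that ray.

Consider a critical point as in (R4). By (3) and $\partial_a\Lambda_k=0$, it gives a point of $\mathcal V'$ with $I=\{p:\lambda_p\ne0\}\neq\emptyset$. Its moduli are $|z_p|=|a|\epsilon_ps_p$ for $p\in I$, where $\epsilon_p\in\{\sigma,2+\sigma\}$. For almost every $s$ there are thus finitely many possible $z$. Each of them leaves finitely many $(\theta,a)$ modulo $2\pi$.

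*The residual.* Condition on $r=r_{k-1}$ and put $B_p=\operatorname{Re}(f_{pk}f_{pk}^*)$. These matrices are independent and positive semidefinite, with mean $I_m$ and trace $m$. In particular $B_p^2\preceq mB_p$. Since $B_pr\in S_k\mathbb C^n$, for every real $t$,
$$
\mathbb E\|r_k\|^2\le\mathbb E\Big\|r-t\sum_pB_pr\Big\|^2\le\big(1-2tn+t^2n(m+n-1)\big)\|r\|^2 .
$$
For $t=1/(m+n-1)$ the factor is $1-n/(m+n-1)\le1-N/(3m)$. Iterating over $k$ completes the proof. ∎

**Lemma A.4.** For a regular configuration and each $k$:

(a) every second-order critical point of $\Lambda_k$ satisfies $a\zeta(\theta)=z^k$;

(b) every connected set of critical points of $\Lambda_k$ contained in $\{a\ne0\}$ has $\theta$-diameter at most $2\pi$.

*Proof.* (a) We have $\Lambda_k=\mathcal E_{k-1}-a\,r_{k-1}^TS_k\zeta(\theta)+O(a^2)$. At a second-order critical point with $a=0$, the function in (R3) would vanish together with its gradient. So $a\ne0$.

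Put $z=a\zeta(\theta)$ and $g=H_k(z-z^k)$, and suppose that $g\ne0$. With $\lambda_p$ as in (3), the equation $\partial_a\Lambda_k=0$ gives $\sum_p\lambda_p|z_p|^2=0$. Hence both signs occur among the $\lambda_p$. The same equation reads $\langle H_kz,z\rangle=\langle H_kz^k,z\rangle$, so $\|z\|\le\kappa_k\|z^k\|$.

We test the Hessian in two directions. Rotating both phases of pair $p$ gives $\dot z_p=\mathrm iz_p$ and $\ddot z_p=-z_p$. Hence $\lambda_p\le\|H_k\|$.

Next, move the two phases with velocities $(c_{2p},\mp c_{2p-1})$, taking the upper sign for a straight pair and the lower sign for a folded pair. Then $\dot z_p=0$ and $\ddot z_p=\mp c_{2p-1}c_{2p}z_p$. So $\lambda_p\le0$ for straight pairs and $\lambda_p\ge0$ for folded pairs. By (3), $|z_p|\le2\sigma|a|$ when $\lambda_p>0$, and $|z_p|\ge2|a|$ when $\lambda_p<0$. In particular $2|a|\le\kappa_k\|z^k\|$.

It follows that
$$
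\sum_{\lambda_p>0}|g_p|\le2n\|H_k\|\sigma|a|,\qquad 2|a|\sum_{\lambda_p<0}|g_p|\le\sum_{\lambda_p>0}\lambda_p|z_p|^2\le4n\|H_k\|\sigma^2a^2 .
$$
Therefore $\|z-z^k\|\le4n\kappa_k\sigma|a|$. For an index with $\lambda_p>0$ we obtain
$$
|z_p^k|\le6n\kappa_k\sigma|a|\le3n\kappa_k^2\sigma\|z^k\|,
$$
which contradicts (R2).

(b) By (R4), such a set is a single point or lies in $\{a\zeta(\theta)=z^k\}$. In the second case $a$ has constant sign, so each $\zeta_p$ has a fixed unit direction $e_p$. It suffices to show that each $e^{\mathrm i\theta_i}$ omits a point of the circle.

Since $\operatorname{Re}(e^{-\mathrm i\theta_{2p}}\zeta_p)>0$, the vector $e^{\mathrm i\theta_{2p}}$ omits $-e_p$. Put $t_p=|z_p^k|/s_p$, so that $\sigma|a|\le t_q\le(2+\sigma)|a|$ for all $q$. If $e^{\mathrm i\theta_{2p-1}}=e_p$ somewhere, the pair is straight there and $t_p=\max_qt_q$. If $e^{\mathrm i\theta_{2p-1}}=-e_p$ somewhere, the pair is folded there and $t_p=\min_qt_q$. By (R4), these cannot both happen. ∎

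**Frozen losses.** From now on, fix a regular configuration $\tau$. Unprimed objects belong to $\tau$. The losses $L_k'$ and the flows belong to a nearby configuration $\tau'$. We always assume $1\ge\eta_1\ge\eta_2\ge\dots>0$. Put
$$
\Delta_k(b)=\max_{l\le k}\operatorname{dist}\big(\zeta(R^lb),\mathbb Rz^l\big),\qquad \Delta_0=0 .
$$

The maps $P_{l-1}S_l$ are injective, and $\|\zeta\|$ is bounded above and away from zero. By compactness, there is $\Delta_*>0$ such that the vectors $S_l'\zeta'(R^lb)$, $l\le k$, are uniformly linearly independent whenever $|\tau'-\tau|\le\Delta_*$ and $\Delta_{k-1}(b)\le\Delta_*$. Under these two conditions,
$$
L_k'\le1\quad\text{implies}\quad\|a\|\le C. \tag{4}
$$
Here and below, $C$ depends only on $\tau$ and $\sigma$.

Consider a sequence with $\tau'\to\tau$ and $R\to\infty$, and base points $b$ with $\Delta_{k-1}(b)\le\Delta_*$. Use the coordinate $\theta=R^kb$, shifted by an element of $2\pi\mathbb Z^N$ so that the base points stay bounded. Along a subsequence, $\zeta(R^lb)$ at the base points tends to some $\chi_l$ for each $l<k$. Then $L_k'$ converges in $C^2$, on compact sets, to
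$$
\tilde\Lambda(\theta,a)=\tfrac12\Big\|y-\sum_{l<k}a_lS_l\chi_l-a_kS_k\zeta(\theta)\Big\|^2 .
$$
We call a function of this form, with each $\chi_l$ in the range of $\zeta$, a *frozen loss*. Its *defect* is $\max_{l<k}\operatorname{dist}(\chi_l,\mathbb Rz^l)$.

If the defect is zero, minimizing $\tilde\Lambda$ over $a_1,\dots,a_{k-1}$ gives $\Lambda_k$, and the minimizer is smooth in $(\theta,a_k)$. Critical points of $\tilde\Lambda$ then project to critical points of $\Lambda_k$, and the same holds for second-order critical points.

The next lemma is the key step. It shows that the biases cannot cross many periods of an active term without lowering the loss.

**Lemma A.5.** After decreasing $\Delta_*$, the following holds for $1\le k\le K$. For every $\gamma>0$ there is $\beta>0$, independent of the $\eta_l$, with this property. Suppose $|\tau'-\tau|\le\beta$ and $R\ge1/\beta$. Consider a time interval on which a trajectory of the $k$-term flow satisfies
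$$
\Delta_{k-1}\le\Delta_*,\qquad L_k'\le1,\qquad|a_k|\ge\gamma .
$$
If $\theta=R^kb$ moves a distance $3\pi$ on this interval, then the loss drops by at least $\beta$.

*Proof.* For a frozen loss, let $\tilde P_l$ project onto the orthogonal complement of $S_1\chi_1,\dots,S_l\chi_l$. We choose $\Delta_*$ so that every frozen loss of defect at most $\Delta_*$ has two properties.

(i) All principal minors of $M_k^T\tilde P_lM_k$ are nonzero for $l<k$.

(ii) No continuum of critical points in $\{a_k\ne0\}$ has $\theta$-diameter in $[3\pi,6\pi]$.

Property (i) follows from (R1) by continuity. Suppose that (ii) fails for defects tending to zero. At a critical point the output is an orthogonal projection of $y$, so $a$ is bounded. After shifting $\theta$, a Hausdorff limit gives a continuum of critical points of $\Lambda_k$ with $\theta$-diameter at least $3\pi$.

At a critical point with $a_k\ne0$, the residual is orthogonal to $S_k\zeta(\theta)$ and to its first derivatives in $\theta$. These relations pass to the limit. At a limit point with $a_k=0$ the residual would be $r_{k-1}$, which contradicts (R3). So the limit continuum lies in $\{a_k\ne0\}$, which contradicts Lemma A.4(b). This proves (ii).

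Now suppose that the lemma fails for some $\gamma$. There is then a sequence of trajectory arcs with $\tau'\to\tau$, $R\to\infty$ and loss drops tending to zero. Stop each arc when $\theta$ first reaches distance $3\pi$ from its starting value. By (4), along a subsequence the losses converge to a frozen loss $\tilde\Lambda$, and the arcs converge to a continuum $\Gamma\subset\{|a_k|\ge\gamma\}$ with $\theta$-diameter in $[3\pi,6\pi]$.

Write $X_0=\theta$ and $X_l=a_l$ for $l\geq1$. The flow is
$$
\dot X_l=-\mu_l\nabla_{X_l}L_k',\qquad \mu_0=R^{2k}\ge\mu_1=\eta_1^2\ge\dots\ge\mu_k=\eta_k^2 .
$$
By (ii), there is a smallest $l$ such that $\nabla_{X_l}\tilde\Lambda$ is nonzero at some point $q\in\Gamma$. On a small closed ball around $q$ we eventually have $\|\nabla_{X_l}L_k'\|\ge c>0$. Each late arc has a subarc in this ball that joins the boundary to a point tending to $q$.

On these subarcs the loss decreases at rate at least $c^2\mu_l$, while $X_l,\dots,X_k$ move at speed $O(\mu_l)$. Since the loss drops tend to zero, so do the total variations of $X_l,\dots,X_k$. A limit of the subarcs is therefore a continuum $\Gamma'\subset\Gamma$ with more than one point, on which $X_l,\dots,X_k$ are constant.

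This is impossible if $l=0$. If $l\ge1$, then by the minimality of $l$ all points of $\Gamma'$ are critical in $\theta,a_1,\dots,a_{l-1}$. The coefficients $a_1,\dots,a_{l-1}$ are then determined by $\theta$. Moreover, $\theta$ is critical for
$$
\|\tilde P_{l-1}(y'-a_kS_k\zeta(\theta))\|^2,
$$
where $y'\in\mathbb R^m$ and $a_k\ne0$ are fixed. By (i) and Lemma A.2, $\Gamma'$ is finite, a contradiction. ∎

**Lemma A.6.** Let $0\le k\le K$ and $\varepsilon>0$. There is $\gamma>0$ with the following property. Suppose $|\tau'-\tau|\le\gamma$ and $R\ge1/\gamma$. If a continuous path $b(t)$ starts with $\Delta_k\le\gamma$ and satisfies $\min_aL_k'(b(t),a)\le\mathcal E_k+\gamma$ throughout, then $\Delta_k<\varepsilon$ along the whole path.

*Proof.* The case $k=0$ is trivial. Otherwise take counterexamples on compact time intervals with $\gamma\to0$. Stop each path if $\theta=R^kb$ reaches distance $3\pi$ from its starting value.

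On the stopped paths, $\Delta_{k-1}\le\gamma+C/R\to0$. Hence $\min_aL_k'(b,a)-\min_a\Lambda_k(\theta,a)\to0$ uniformly on them. After shifting, a subsequence of the $\theta$-paths converges to a continuum on which $\min_a\Lambda_k=\mathcal E_k$. On this continuum $a\zeta(\theta)=z^k$, where $a\ne0$ is continuous in $\theta$.

By Lemma A.4(b), its diameter is at most $2\pi$. So the late paths are never stopped, and $\Delta_k\to0$ uniformly along them. This is a contradiction. ∎

**Lemma A.7.** Let $1\le k\le K$ and $\varepsilon>0$. There is $\rho>0$, independent of the $\eta_l$, with the following property. Suppose $|\tau'-\tau|\le\rho$ and $R\ge1/\rho$. Suppose that at some time $t_0$ a trajectory of the $k$-term flow satisfies
$$
\Delta_{k-1}<\rho,\qquad L_k'<\mathcal E_{k-1}+\rho,\qquad|a_k|<\rho .
$$
Then the trajectory converges. If its limit is second-order critical, then at the limit $\Delta_k<\varepsilon$ and $L_k'<\mathcal E_k+\varepsilon$.

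*Proof.* Fix $\varepsilon_1\in(0,\Delta_*)$. We first show that, for small $\rho$,
$$
\Delta_{k-1}(b(t))<\varepsilon_1\qquad\text{for all }t\ge t_0. \tag{5}
$$
Let $\gamma$ be given by Lemma A.6 for $k-1$ and $\varepsilon_1$. Suppose that $t_1$ is the first time at which (5) fails. On $[t_0,t_1]$ the bound (4) holds, so $|L_k'-L_{k-1}'|\le C|a_k|$. Choose $\gamma'$ with $C\gamma'\le\gamma/3$, and let $\beta$ be given by Lemma A.5 for $\gamma'$. Take $\rho\le\min\{\gamma/3,\gamma',\beta,\Delta_*,1/2\}$.

At times when $|a_k|\le\gamma'$, monotonicity of the loss gives $L_{k-1}'\le\mathcal E_{k-1}+2\gamma/3$.

For any other time $t\le t_1$, let $t'$ be the last earlier time with $|a_k|=\gamma'$. The total loss drop is at most $1$. By Lemma A.5, $R^kb$ moves by at most $3\pi(1+1/\beta)$ between $t'$ and $t$. So each $R^lb$ with $l<k$ moves by at most $3\pi(1+1/\beta)/R$. For small $\rho$ this gives
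$$
\min_aL_{k-1}'(b(t),a)\le L_{k-1}'(b(t),a(t'))\le\mathcal E_{k-1}+\frac{2\gamma}3+\frac{C(1+1/\beta)}R\le\mathcal E_{k-1}+\gamma .
$$
Lemma A.6 now yields $\Delta_{k-1}(b(t_1))<\varepsilon_1$, a contradiction. This proves (5).

By (4) and (5), $a$ stays bounded. The loss is analytic, and it is $2\pi$-periodic in $b$ because $R$ is an integer. The trajectory is thus precompact modulo $2\pi$, and it converges by [14].

Suppose that the last assertion fails along a sequence with $\rho\to0$. Since $\varepsilon_1$ was arbitrary, $\Delta_{k-1}\to0$ at the limit points. Take these as base points. A subsequence converges to a second-order critical point of a frozen loss of defect zero. By Lemma A.4(a), this point has $a_k\zeta(\theta)=z^k$ and loss $\mathcal E_k$. Hence $\Delta_k\to0$ and $L_k'\to\mathcal E_k$, a contradiction. ∎

**Lemma A.8.** For a regular $\tau$ and $\varepsilon>0$ there is $\rho>0$ with the following property. Let $R\ge1/\rho$ and $\delta>0$. Suppose that each $\eta_k$ is below a positive threshold depending on $\tau,\varepsilon,R,\delta$ and $\eta_1,\dots,\eta_{k-1}$. Then there is $T$ such that, for all $\tau'$ with $|\tau'-\tau|\le\rho$, the $K$-term flow from standard Gaussian $(b,\alpha)$ satisfies
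$$
\Pr\big(L_K'(T)<\mathcal E_K+\varepsilon\big)>1-\delta .
$$

*Proof.* Put $\varepsilon_K=\varepsilon$. Going backwards, let $2\varepsilon_{k-1}$ be the radius given by Lemma A.7 for $k$ and $\varepsilon_k$. Put $\rho=\min_k\varepsilon_k$. Call a state *$k$-good* if $\Delta_k<\varepsilon_k$ and $L_k'<\mathcal E_k+\varepsilon_k$.

We show by induction on $k\ge1$ that there is $T_k$ such that, for every $\tau'$ in the closed ball, the $k$-term flow visits a $k$-good state by time $T_k$ with probability greater than $1-k\delta/K$. To start, note that every state is $0$-good, and put $T_0=0$.

Restrict the initial point to a bounded set of probability greater than $1-\delta/K$. At $\eta_k=0$, the $k$-term flow is the $(k-1)$-term flow with $\alpha_k$ constant. By (1) and continuous dependence, the two flows are uniformly close on $[0,T_{k-1}]$ for small $\eta_k$, and $a_k=\eta_k\alpha_k$ is uniformly small there. This is uniform in $\tau'$ as well.

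Hence the $k$-term flow meets the hypotheses of Lemma A.7 with probability greater than $1-k\delta/K$. On this event it converges. By [15], its limit is almost surely second-order critical, and so it is $k$-good.

Being $k$-good is an open condition, so such a state is visited in finite time. The pairs ($\tau'$, initial point) for which a visit occurs before time $\nu$ form increasing open sets. Lemma A.1 gives $T_k$. Finally take $T=T_K$ and use monotonicity of the loss. ∎

## Appendix B. Proof of Theorem 3.4

**Proof.** We have $N+K\le m/2$ because $N,K\ge4$. The group $G=\{(e^{\mathrm ij\xi})_j\}$ is a circle. Assign the $m/2$ frequencies $\pi(2l-1)/m$, $1\le l\le m/2$, to the $nK=m/2$ indices $(p,k)$. For this choice the spaces $V_k=S_k\mathbb C^n$ are mutually orthogonal and span $\mathbb R^m$.

Let $\mathcal N\subset G^{nK}$ be the product of the arcs of radius $h$ around these frequencies. Let $\Pi_k$ project onto $V_k$. Wherever the ideal process is defined,
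$$
\|r_k\|^2\le\|r_{k-1}\|^2-\|\Pi_kr_{k-1}\|^2 .
$$
The vector $y-r_{k-1}$ lies in $V_1+\dots+V_{k-1}$ and has norm at most $1$. So $\Pi_kr_{k-1}=\Pi_ky+o(1)$ as $h\to0$, uniformly in $y$ and in $F\in\mathcal N$. Hence
$$
\|r_K\|^2\le1-\sum_k\|\Pi_ky\|^2+o(1)=o(1).
$$
Fix $h$ so that $\|r_K\|^2\le\varepsilon$, and condition $(v_p)$ on the event $F\in\mathcal N$.

The set $\mathcal N$ has positive Haar measure and a null boundary. By Step 1 of Appendix A, the event has positive probability for large $R$, and the conditional law of $(s,F)$ tends to $\mu(\cdot\mid\mathcal N)$. The almost sure statements of Lemma A.3 remain true for this measure. Steps 2–4 now apply, with the bound above in place of Markov's inequality. ∎

## Appendix C. Proof of Theorem 4.1

**Proof.** Put $W=NK$.

(a) Take $c_i=2^i$ and $\alpha_k\eta_k=\lambda2^{Nk}$, with $\lambda\in\mathbb R$ free. The $W$ sinusoids then have amplitudes $\lambda A_l$, where $0<A_1<\dots<A_W$.

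Choose $(w_i,b_i)_{i\le N}$ outside countably many hyperplanes, so that any integer relation $\sum_{i,j}h_{ij}(w_i^Tx_j+b_i)=0$ forces $\sum_jh_{ij}(x_j,1)=0$ for each $i$. Kronecker's theorem [17] states that if real numbers $\vartheta_\iota$ satisfy every integer relation satisfied by real numbers $t_\iota$, then real multiples of $(t_\iota)$ approximate $(\vartheta_\iota)$ modulo $2\pi$ arbitrarily well.

So, by the choice of $\omega_k$, the phases of the $k$-th term on the data approximate any $N$ prescribed affine functions of $x$. Therefore the closure of the set of outputs contains the values on the data of all functions
$$
\lambda\sum_{l=1}^WA_l\sin(\xi_l^Tx+\vartheta_l).
$$
Choose $e$ so that the numbers $e^Tx_j$ are distinct. Since $m\le2W$, the labels are interpolated by a polynomial in $e^Tx$ of degree at most $2W-1$. Lemma C.1 completes the proof of (a).

(b) Every output has the form $u_j=\sum_{l\le W}B_l\cos(\xi_lj+\vartheta_l)$. Write
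$$
\prod_l(t^2-2t\cos\xi_l+1)=\sum_{i=0}^{2W}q_it^i .
$$
Then $q_0=1$, $\|q\|\le4^W$ and $\sum_iq_iu_{1+i}=0$. For $y=(1,0,\dots,0)$, this gives $1\le4^W\|y-\mathbf u\|$, which is the first bound.

For the second bound, let $h=\lceil m/2\rceil$ and $Y_j=e^{\mathrm i\pi(j-1)^2/h}$. The Hankel matrix $(Y_{1+a+b})_{0\le a,b<h}$ is the Fourier matrix multiplied on both sides by diagonal unitary matrices. All its singular values equal $\sqrt h$.

For any two outputs $\mathbf u,\mathbf u'$, the Hankel matrix of $\mathbf u+\mathrm i\mathbf u'$ has rank at most $4W$. By the Eckart–Young theorem, the squared Frobenius distance between the two matrices is at least $h(h-4W)$. Each coordinate appears at most $h$ times in them, so
$$
\|\operatorname{Re}Y-\mathbf u\|^2+\|\operatorname{Im}Y-\mathbf u'\|^2\ge h-4W .
$$
The outputs form a cone and $\|Y\|^2=m$. Hence one of $\operatorname{Re}Y$ and $\operatorname{Im}Y$, after normalization, has loss at least $(h-4W)/(2m)\ge\frac14-\frac{2W}m$. ∎

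**Lemma C.1.** Let $0<A_1<\dots<A_W$. Every real polynomial of degree at most $2W-1$ is a locally uniform limit of functions $\lambda\sum_lA_l\sin(\xi_lt+\vartheta_l)$.

*Proof.* We first find $u_1>\dots>u_W>0$ with
$$
\sum_l(-1)^{l-1}A_lu_l^{2q+1}=0,\qquad0\le q\le W-2. \tag{6}
$$
This is a variant of the Hobby–Rice theorem [13] with unequal step heights.

The numbers $h_l=\sum_{i\le l}(-1)^{i-1}A_i$ are nonzero and alternate in sign. For $\varpi$ in the probability simplex $\Sigma\subset\mathbb R^W$, put $u_l=\varpi_l+\dots+\varpi_W$ and $u_{W+1}=0$. Let $\mathbf m_l(\varpi)$ be the average of $(t^{2q})_{0\le q\le W-2}$ over $[u_{l+1},u_l]$, read as a point value if the interval is degenerate. The correspondence
$$
\varpi\mapsto\Big\{\varpi'\in\Sigma:\sum_l\varpi_l'h_l\mathbf m_l(\varpi)=0\Big\}
$$
has convex values and a closed graph. Its values are nonempty. Otherwise a separating hyperplane would give a polynomial of degree at most $W-2$ in $t^2$ with $W-1$ sign changes on $[0,1]$.

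Kakutani's theorem gives a fixed point. At it, the step function equal to $h_l$ on $(u_{l+1},u_l)$ is orthogonal to all polynomials of degree at most $W-2$ in $t^2$. It therefore has at least $W-1$ sign changes, so every $\varpi_l$ is positive. The orthogonality relations are (6).

Now put $D=2W-1$ and $g(t)=\sum_l(-1)^{l-1}A_l\sin(\xi_lt+\vartheta_l)$. Consider the map
$$
(\xi,\vartheta)\mapsto\big(g^{(q)}(0)\big)_{0\le q\le D}.
$$
At $(u,0)$ its value is $(0,\dots,0,\gamma)$, and $\gamma\ne0$ because the Vandermonde matrix in the $u_l^2$ is invertible. The Jacobian at this point has two blocks: the even derivatives against $\vartheta$, and the odd derivatives against $\xi$. Each is this Vandermonde matrix with rescaled rows and columns. So the map is locally invertible.

By density, it suffices to treat a polynomial $p$ of degree exactly $D$. Put $\lambda=p^{(D)}(0)/\gamma$. For small $\epsilon>0$ we can solve
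$$
g^{(q)}(0)=\epsilon^{D-q}p^{(q)}(0)/\lambda,\qquad 0\le q\le D,
$$
with $(\xi,\vartheta)$ near $(u,0)$. Taylor's formula gives $\lambda\epsilon^{-D}g(\epsilon t)=p(t)+O(\epsilon)$ on compact sets. The signs in $g$ can be absorbed into the phases. ∎

## Appendix D. Proof of Theorem 4.2

**Proof.** (a) With $w$ and $\omega$ fixed, every output has the form
$$
\sum_{i,k}c_i\alpha_k(\mathbf p_{ik}\cos\vartheta_{ik}+\mathbf q_{ik}\sin\vartheta_{ik})
$$
for fixed vectors $\mathbf p_{ik},\mathbf q_{ik}\in\mathbb R^m$. Let the $\vartheta_{ik}$ vary freely and substitute $\tan(\vartheta_{ik}/2)$. The outputs then lie in the closure of the image of a rational map in $h=NK+N+K<m$ variables, whose degree is bounded in terms of $N$ and $K$.

The polynomials of degree at most $D$ on $\mathbb R^m$ form a space of dimension at least $D^m/m!$. Their pullbacks span a space of dimension $O(D^h)$. Hence some nonzero polynomial $p$, of degree bounded in terms of $m,N,K$, vanishes on all outputs. The outputs form a cone, so we may take $p$ homogeneous, with a unit coefficient vector.

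If $L<\varepsilon\le1$, then $|p(y)|\le C\sqrt\varepsilon$, where $C$ depends only on $m,N,K$. Each such $p$ is nonzero almost everywhere on the sphere, and these polynomials form a compact set. Applying Lemma A.1 to the sets $\{(p,y):|p(y)|>1/\nu\}$ proves (a).

(b) This is a standard covering argument. Put $B=m(1+t)\geq2$. We have $\|\mathbf u\|\le4m^2\|\alpha\|$, so $L(0)\le\frac12(1+4m^3)^2$. By (1), for every $y$ the parameters at time $t$ lie in one ball of radius $B^{O(1)}$ in $\mathbb R^{N+K}$. On this ball the output map is $B^{O(1)}$-Lipschitz. Its image therefore has a $\frac18$-net of size $B^{C(N+K)}$.

If $L(t)\le1/8$, then $y$ lies within distance $5/8$ of the net. A ball of radius $5/8$ covers at most a fraction $(5/8)^{m-1}$ of the unit sphere. A union bound proves (b). ∎
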